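\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qa}{Q_{\mathrm{ad}}}
\newcommand{\Qn}{Q_{\mathrm{na}}}
\DeclareMathOperator{\tr}{tr}

\title{How many entries must be read to count asymmetric communities in multi-layer directed networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The goodness-of-fit procedures of Qing (2026) estimate the numbers of sender and receiver communities from every entry of every layer, and that paper leaves their randomized acceleration open. We show how much can be saved by algorithms that read adjacency entries one at a time and choose them adaptively. Consider a multi-layer stochastic co-block model with $L$ layers, a bounded number of communities of linear size, edge probabilities at most $\rho$, and layer-averaged connectivity profiles separated by $\eps\rho$, where $\rho$ and $\eps$ are known. Put $p=L\rho$. In large networks, the optimal number of entries is $\rho^{-1}$ times
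\[
p^{-1/2}\eps^{-3},\qquad \eps^{-6},\qquad p^{-1/2}\eps^{-4},\qquad p^{-1}\eps^{-4},\qquad \eps^{-2},
\]
in this order, as $p$ increases through the break points $\eps^6,\eps^4,1,\eps^{-2}$. Our lower and upper bounds agree up to constants, except when $\eps^6<p<1$, where they agree up to a factor $O(\log^3(1/\eps))$. Adaptivity saves a factor of order at least $p^{-1/2}$ when $p<1$, and only a constant factor when $p\ge1$. If the separation may cancel across layers, the optimal order in dense networks is $\eps^{-3}+L^{-1}\eps^{-4}$. The lower bounds rest on a moment inequality for adaptive noisy parity queries and on a bound for the cycles that an adaptive search can find in a sparse random graph.
\end{abstract}

\section{Introduction}
A multi-layer directed network records several kinds of one-way relations among the same nodes, such as exports of different goods between countries. A node may resemble one group in the edges it sends and another group in the edges it receives. The stochastic co-block model \cite{RQY} and its multi-layer version (ML-ScBM) \cite{Su} describe this with two partitions, into $K_s$ sender communities and $K_r$ receiver communities.

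Clustering methods take these two numbers as input. For undirected single-layer networks, the number of communities can be chosen by goodness-of-fit tests \cite{Lei,JKLW}. Qing \cite{Qing} developed such a test for the ML-ScBM, based on the largest singular value of a residual matrix summed over layers. Its power comes from a condition, labelled (A1) there, that distinct communities remain separated after averaging the layers. The test reads all $n(n-1)L$ entries of the network. The conclusion of \cite{Qing} poses the problem of accelerating it by randomization.

The number of entries that must be read limits any such acceleration. Lower bounds on this number are delicate when the algorithm is adaptive, because it can concentrate on the nodes that have so far looked informative. Earlier bounds concern a single matrix. The query complexity of detecting a planted clique or dense subgraph, with fixed edge probabilities, is studied in \cite{RS,HMP}. The order $\eps^{-4}$, up to logarithms, governs eigenvalue approximation by non-adaptive sampling \cite{SW}, and appears as a lower bound in a norm-sampling model \cite{MWW}. Adaptive sampling for recovering the labels is studied in \cite{YP}, and noisy parities on bounded-degree graphs in \cite{CKKMP}.

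Closest to our question are the lower bounds of Bogdanov and Trevisan \cite{BT} for testing bipartiteness. For one layer of density $\rho$ and a noiseless partition, they are $\rho^{-2}$ without adaptivity and $\rho^{-3/2}$ with it. Gonen and Ron \cite{GR} showed that adaptivity does help on such graphs. The adaptive bound holds because the algorithm is unlikely to see any cycle. When the separation is weak, an algorithm can see very many cycles and still learn almost nothing, so another argument is needed.

This paper treats weak separation, sparsity and multiple layers together. The dense single-layer case of our formula is the familiar order $\eps^{-4}$. Our contribution is the rest of the diagram, in which adaptivity changes the exponents. The main results are the following.
\begin{itemize}
\item \textbf{A comparison inequality for adaptive queries.} For any strategy that asks noisy parity queries, we bound a high moment of the likelihood ratio relative to a weighted count of the linear dependencies among the queries it actually asked (Theorem~\ref{thm:comp}).
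\item \textbf{Lower bounds with five regimes.} We limit the cycles that an adaptive search can collect in a sparse random graph (Lemma~\ref{lem:cycles}) and deduce lower bounds for all densities, separations and numbers of layers (Theorem~\ref{thm:lower}).
\item \textbf{Matching algorithms.} For bounded $K_s,K_r$ and large $n$, a polynomial-time algorithm with two rounds of queries attains these bounds. The gap is a constant in three regimes and at most $O(\log^3(1/\eps))$ in the other two (Theorem~\ref{thm:upper}). For dense networks, we also find the exact order when the layers may cancel (Theorem~\ref{thm:cancel}).
\end{itemize}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:upper} gives the algorithms, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Model and problem setup}\label{sec:model}
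\subsection{Multi-layer stochastic co-block model}
\begin{defin}[ML-ScBM]
The parameters are labels $g^s\in[K_s]^n$ and $g^r\in[K_r]^n$, and matrices $B^{(1)},\dots,B^{(L)}\in[0,1]^{K_s\times K_r}$. The entries $A^{(\ell)}(i,j)$, for $i\ne j$ and $\ell\in[L]$, are independent Bernoulli variables with means $B^{(\ell)}(g^s(i),g^r(j))$.
\end{defin}

\subsection{Problem statement: the cost of counting}
We call a triple $(i,j,\ell)$ with $i\neq j$ a \emph{slot}. Reading it reveals $A^{(\ell)}(i,j)$, and we may assume that no slot is read twice. An algorithm may be randomized and may choose each slot from the earlier answers. It is \emph{non-adaptive} if it chooses all slots in advance.

Let $\Qa$ be the least $Q$ for which some algorithm reads at most $Q$ slots and outputs $(K_s,K_r)$ with probability at least $3/4$, under every model satisfying the assumptions below. Set $\Qa=\infty$ if there is no such algorithm. Define $\Qn$ in the same way for non-adaptive algorithms. The algorithm knows $n$, $L$ and the constants in the assumptions.

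\subsection{Technical assumptions}
Fix an integer $K\ge2$ and $c_0\in(0,1/2]$. The parameters $\rho\in(0,1]$, $\eps\in(0,1/2]$ and $L\geq 1$ are arbitrary.
\begin{assum}\label{a:rho}
Every entry of every $B^{(\ell)}$ is at most $\rho$.
\end{assum}
\begin{assum}\label{a:size}
We have $K_s,K_r\le K$. Each sender community has at least $c_0n/K_s$ nodes, and each receiver community has at least $c_0n/K_r$ nodes.
\end{assum}
\begin{assum}\label{a:sep}
For all sender communities $a\ne a'$, some receiver community $b$ satisfies
\[
\Big|\frac1L\sum_{\ell=1}^L\big(B^{(\ell)}(a,b)-B^{(\ell)}(a',b)\big)\Big|\ge\eps\rho .
\]
The same holds with senders and receivers exchanged.
\end{assum}
The size condition is Assumption~2 of \cite{Qing}, and Assumption~\ref{a:sep} is its condition (A1) with $\eta=\eps\rho$. Our hard instances have all edge probabilities in $[\rho/4,3\rho/4]$, so they also satisfy Assumption~1 of \cite{Qing} with $\delta=\rho/4$.

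The quantity $p=L\rho$ bounds the expected number of edges from one node to another over all layers. The results are expressed through
\[
\Psi=\eps^{-2}+p^{-1/2}\eps^{-3}+\min\{p^{-1}\eps^{-4},\ p^{-1/2}\eps^{-4},\ \eps^{-6}\},
\qquad
\Psi_0=\eps^{-2}+p^{-1}\eps^{-4}.
\]

\section{Lower bounds for adaptive algorithms}\label{sec:lower}
We first bound the information obtained by an adaptive strategy in terms of the set of queries it asked. We then bound what that set can look like in a sparse network.

\subsection{A comparison inequality for noisy parity queries}
Let $V$ be a finite set and let $x$ be uniform on $\{\pm1\}^V$. Write $\chi_S(x)=\prod_{w\in S}x_w$. A \emph{strategy} chooses nonempty sets $e_1,e_2,\dots\subseteq V$, using earlier answers and independent randomness. The answer to $e_t$ is a sign $Y_t$. Given $x$ and the past, it has mean $0$ under $\PP_0$ and mean $\eps\chi_{e_t}(x)$ under $\PP_1$. Let $G=(e_1,e_2,\dots)$ be the list of queries asked, and set
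\[
Z=\E_x\prod_t\big(1+\eps Y_t\chi_{e_t}(x)\big),
\qquad
W_\mu(G)=\E_x\prod_t\big(1+\mu\chi_{e_t}(x)\big).
\]
Then $Z$ is the likelihood ratio of the transcript. Expanding the product shows that $W_\mu(G)=\sum_F\mu^{|F|}$, where $F$ ranges over the sublists of $G$ that cover each element of $V$ an even number of times.

\begin{thm}[Comparison inequality]\label{thm:comp}
Let $r\ge5$ be an integer and suppose that $\mu=8r\eps^2\le1$. Every strategy that asks at most $m$ queries satisfies
\[
\E_0\left[\frac{Z^{2r}}{W_\mu(G)^{r-2}}\right]\le\exp\big(r2^{-r}\mu^2m\big).
\]
In particular, suppose that $W_\mu(G)\le1.05$ always and that $2^{-r}\mu^2m\le0.05$. Then the two laws of the transcript are within $1/5$ in total variation.
\end{thm}

For a fixed list $G$, the usual second moment calculation gives $\E_0Z^2=W_{\eps^2}(G)$. It breaks down when $G$ depends on the answers. For noiseless parities, the fact that adaptivity does not help is due to Ben-Sasson, Harsha and Raskhodnikova \cite{BHR}. In Theorem~\ref{thm:comp}, $W_\mu(G)$ appears inside the expectation. We therefore need to control only the lists that the strategy is likely to reach.

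\subsection{Cycles found by an adaptive search}\label{sec:mask}
Let $u_1,\dots,u_n,v_1,\dots,v_n$ be independent uniform signs. We compare
\[
\PP_0:\ \E A^{(\ell)}(i,j)=\frac\rho2
\qquad\text{with}\qquad
\PP_1:\ \E[A^{(\ell)}(i,j)\mid u,v]=\frac\rho2(1+\eps u_iv_j).
\]
Both networks can be generated as follows. Each slot is \emph{open} with probability $\rho$, independently of everything else. An open slot carries a sign, with mean $0$ under $\PP_0$ and mean $\eps u_iv_j$ under $\PP_1$. The entry equals $1$ exactly when the slot is open and its sign is $+1$. In the \emph{masked experiment}, reading a slot reveals whether it is open and, if so, its sign. This can only help the algorithm.

The open slots that have been read form a bipartite multigraph $G$ between sender copies and receiver copies of the nodes. The set of open slots is independent of $x=(u,v)$, so it can be treated as internal randomness. An algorithm is then a parity strategy with query list $G$.

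\begin{lem}[Cycles in the explored graph]\label{lem:cycles}
The following holds for every sufficiently small absolute constant $c>0$. Let $0<\mu\le1/2$ and $\max(p,\mu^2)\le q\le1$, and put $T=cq^{-1/2}\mu^{-2}$. Every algorithm that reads at most $T/\rho$ slots in the masked experiment satisfies
\[
\PP_0\big(|G|\le100T\ \text{ and }\ W_\mu(G)\le1.05\big)\ge0.9 .
\]
\end{lem}

\begin{rem}[Proof intuition]
A complete bipartite graph with $O(\mu^{-2})$ edges can already have large $W_\mu$. The lemma allows more edges by a factor of order $q^{-1/2}$, because dense subgraphs are hard to find. An algorithm can attach a new leaf to any vertex at expected cost $1/\rho$. However, two specified vertices are joined with probability at most $p$, even if all their layers are read. The proof treats these two kinds of edges separately.
\end{rem}

\subsection{The lower bounds}
\begin{thm}[Lower bounds]\label{thm:lower}
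There is an absolute constant $c>0$ such that, under Assumptions~\ref{a:rho}--\ref{a:sep} and for all $n\ge50$,
\[
\Qa\ge\frac{c\,\Psi}{\rho}\quad\text{if }p\le\eps^6\text{ or }p\ge1,
\qquad
\Qa\ge\frac{c\,\Psi}{\rho\log^3(1/\eps)}\quad\text{if }\eps^6<p<1 .
\]
Moreover, $\Qn\ge c\Psi_0/\rho$ for all $p$. These bounds hold even under the promise that $(K_s,K_r)$ is $(1,1)$ or $(2,2)$.
\end{thm}
The theorem places no restriction on computation. It applies to every subsampled version of the procedures in \cite{Qing} that accesses the network through its entries and remains correct on this class.

\section{Sampling algorithms for asymmetric community numbers}\label{sec:upper}
\subsection{The seed comparison algorithm and its guarantees}
We sample a constant number of \emph{seed} nodes and test which pairs of seeds share a sender community. Receivers are handled by transposing all layers.

Put $\pi=c_0/K$, $L'=\min\{L,\lceil\rho^{-1}\eps^{-2}\rceil\}$ and $p'=L'\rho$. Note that $L'=L$ and $p'=p$ when $p\le1$. To \emph{read the pair} $(i,j)$, choose $L'$ layers without replacement, independently for each pair, and let $S(i,j)$ be the sum of the corresponding entries. For seeds $i\neq i'$, draw $m$ further random nodes $j$ and compute
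\[
\Delta_j=S(i,j)-S(i',j).
\]
Then apply one of the following tests. The constants $z,C_1,C_2$ depend only on $K$ and $c_0$.

\begin{itemize}
\item \textbf{Test 1} (non-adaptive, any $p$). Take $m=\lceil C_2(p'\eps^2)^{-2}\rceil$. For each ordered pair $(i_1,i_2)$ of two other seeds, put $X_j=\Delta_j\,(S(i_1,j)-S(i_2,j))$. Declare $i,i'$ different if $\sum_jX_j>z(\sum_jX_j^2)^{1/2}$ for some $(i_1,i_2)$.

\item \textbf{Test 2} ($p\le1$). Take $m=\lceil C_2p^{-3/2}\eps^{-4}\rceil$ and draw $m'=\lceil C_1/p\rceil$ further nodes $k$. Put $\xi_j=(\Delta_jS(k,j))_k\in\mathbb R^{m'}$, reading $(k,j)$ only if $\Delta_j\ne0$. Declare $i,i'$ different if
\[
\frac1{m(m-1)}\sum_{j\ne j'}\langle\xi_j,\xi_{j'}\rangle>\tau:=\frac{\pi^3m'p^4\eps^4}{16}.
\]

\item \textbf{Test 3} ($p\le1$). Take $m=\lceil C_2p^{-1}(\eps^{-6}+p^{-1/2}\eps^{-3})\rceil$ and draw $m$ further nodes $k$. Let $I_{kj}$ be independent Bernoulli variables with mean $\theta=\min\{1,(mp^2)^{-1}\}$. Declare $i,i'$ different if, for some seed $j_0$,
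\[
\Big|\frac1{\theta m^2}\sum_{j,k}I_{kj}\,\Delta_j\,S(k,j)\,S(k,j_0)\Big|>\frac{\pi^{5/2}p^3\eps^3}{4}.
\]
Read $(k,j)$ only if $I_{kj}\Delta_jS(k,j_0)\ne0$.
\end{itemize}
Test 2 uses the U-statistic for a squared mean of Chen and Qin \cite{CQ}. Test 3 counts edges between neighborhoods, as in the sphere comparison of Abbe and Sandon \cite{AS}.

\begin{algorithm}[ht]
\caption{Seed comparison}\label{alg}
\begin{algorithmic}[1]
\State Draw $s_0=s_0(K,c_0)$ seeds uniformly at random.
\State Select Test 1 if $p\ge1$, Test 2 if $\eps^4\le p<1$, and Test 3 if $p<\eps^4$.
\State Join two seeds unless the test declares them different.
\State Let $\hat K_s$ be the number of connected components.
\State Repeat on the transposed layers to obtain $\hat K_r$.
\State \Return $(\hat K_s,\hat K_r)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Upper bounds]\label{thm:upper}
Under Assumptions~\ref{a:rho}--\ref{a:sep}, there is $C=C(K,c_0)$ with the following properties. If $n\ge C(\Psi/\rho)^2$, then $\Qa\le C\Psi/\rho$. Algorithm~\ref{alg}, stopped if it exhausts this budget, attains the bound with at most two rounds of reads and in time polynomial in $\Psi/\rho$. If $n\ge C(\Psi_0/\rho)^2$, then using Test 1 for every $p$ gives $\Qn\le C\Psi_0/\rho$.
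\end{thm}

Table~\ref{tab} combines Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{table}[ht]
\centering
\caption{Orders of $\rho\Qa$ and $\rho\Qn$ for fixed $K,c_0$ and large $n$. Starred entries are determined up to a factor $O(\log^3(1/\eps))$, and the others up to constants.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
$p=L\rho$ & $(0,\eps^6]$ & $(\eps^6,\eps^4)$ & $[\eps^4,1)$ & $[1,\eps^{-2}]$ & $(\eps^{-2},\infty)$\\
\midrule
Adaptive & $p^{-1/2}\eps^{-3}$ & $\eps^{-6}$ $(*)$ & $p^{-1/2}\eps^{-4}$ $(*)$ & $p^{-1}\eps^{-4}$ & $\eps^{-2}$\\
Non-adaptive & $p^{-1}\eps^{-4}$ & $p^{-1}\eps^{-4}$ & $p^{-1}\eps^{-4}$ & $p^{-1}\eps^{-4}$ & $\eps^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{Ex}
Take $\rho=\eps^8$, let $\eps\to0$, and let $n$ be large. With one layer, $\Qa\asymp\eps^{-15}$ and $\Qn\asymp\eps^{-20}$. With $\eps^{-2}$ layers, $\Qa\asymp\eps^{-14}$. Squaring the number of layers to $\eps^{-4}$ then gains at most a polylogarithmic factor. Beyond that point layers help again, and $\Qa\asymp\eps^{-10}$ once $L\ge\eps^{-10}$.
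\end{Ex}

\subsection{A variant for layers that may cancel}
Assumption~\ref{a:sep} excludes communities whose differences cancel in the sum of the layers. To measure what this restriction is worth, we move the absolute value inside the sum.
\begin{assum}\label{a:abs}
For all sender communities $a\ne a'$, some receiver community $b$ satisfies $L^{-1}\sum_\ell|B^{(\ell)}(a,b)-B^{(\ell)}(a',b)|\ge\eps\rho$. The same holds with senders and receivers exchanged.
\end{assum}

\begin{thm}[Cost of cancellation]\label{thm:cancel}
Let $\rho=1$ and $\Psi_1=\eps^{-3}+L^{-1}\eps^{-4}$. Define $\Qa'$ and $\Qn'$ with Assumption~\ref{a:abs} in place of Assumption~\ref{a:sep}. There are an absolute constant $c>0$ and $C=C(K,c_0)$ such that, for $n\ge C\Psi_1^2$,
\[
c\,\Psi_1\le\Qa'\le\Qn'\le C\,\Psi_1 .
\]
\end{thm}
Thus, in dense networks with $L\ge\eps^{-2}$ layers, condition (A1) is worth a factor of order exactly $1/\eps$. The upper bound here uses exhaustive search on the sampled nodes and does not run in polynomial time.

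\section{Conclusion}\label{sec:conc}
For bounded numbers of communities in a large network, counting requires a number of entries that does not depend on $n$. Its order is governed by $p=L\rho$. Adaptivity changes the order only when the summed network is sparse, and there is a polynomially wide range of $L$ in which more layers give at most a polylogarithmic gain.

Several questions remain. We have not removed the logarithmic gap for $\eps^6<p<1$, which comes from taking $r\asymp\log(1/\eps)$ in Theorem~\ref{thm:comp}. We have not optimized the dependence on $K$ or the required size of $n$, and Theorem~\ref{thm:cancel} covers only dense networks. Our bounds count adjacency entries. Access to neighbor lists is a different model.

\appendix
\section{Proof of the comparison inequality}
Throughout the appendix, $\|\cdot\|_F$ is the Frobenius norm. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_4$ is the Schatten $4$-norm.

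\subsection{A two-point inequality}
\begin{lem}\label{lem:two}
Let $r$ and $\mu$ be as in Theorem~\ref{thm:comp}, let $b=2^{-r-1}\mu^2$, and let $Y$ be a uniform sign. For all real $z,z'$ and positive $f,f'$,
\[
\frac{\E(z+\eps Yz')^{2r}}{(f+\mu f')^{r-2}}+\frac{\E(z'+\eps Yz)^{2r}}{(f'+\mu f)^{r-2}}
\le(1-b)^{-r}\left(\frac{z^{2r}}{f^{r-2}}+\frac{z'^{2r}}{f'^{r-2}}\right).
\]
\end{lem}
\begin{proof}
Put
\[
y=\frac{z^2}f,\quad y'=\frac{z'^2}{f'},\quad F=f+\mu f',\quad
\alpha=\frac{\mu f'}F,\quad \alpha'=\frac{\mu f}{f'+\mu f}.
\]
Since $\binom{2r}{2k}\le\binom rk(2r)^k$ and $2r\eps^2=\mu/4$, we have $\E(z+\eps Yz')^{2r}\le(z^2+\mu z'^2/4)^r$. Define $\beta$ by $1-\beta=(1-\alpha/2)(1-b)$, so that $\max(\alpha/2,b)\le\beta<1$. By convexity, the first term in the lemma is at most
\[
F^2\Big((1-\alpha)y+\frac{\alpha y'}4\Big)^r
\le F^2(1-\alpha)^r(1-\beta)^{1-r}y^r+F^2\alpha^r4^{-r}\beta^{1-r}y'^r .
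\]

We have $F(1-\alpha)=f$ and $1-\alpha\le(1-\alpha/2)^2$. Hence the coefficient of $y^r$ is at most
\[
f^2(1-\alpha)(1-\alpha/2)^{r-5}(1-b)^{1-r}\le f^2(1-\alpha)(1-b)^{1-r}.
\]
We also have $F\alpha=\mu f'$ and $\alpha/\beta\le2$. Hence the coefficient of $y'^r$ is at most $f'^2\mu^22^{-r-2}/\beta=f'^2b/(2\beta)$. With $w=\mu f/f'$,
\[
\frac b{2\beta}\le\min\Big\{\frac12,\frac b\alpha\Big\}
=\min\Big\{\frac12,\ b+2^{-r-1}w\Big\}\le b+\frac w{1+w}=b+\alpha' .
\]
The first term is therefore at most
\[
(1-\alpha)(1-b)^{1-r}f^2y^r+(b+\alpha')f'^2y'^r .
\]
Add the symmetric bound for the second term. The total coefficient of $f^2y^r=z^{2r}/f^{r-2}$ is
\[
(1-\alpha)(1-b)^{1-r}+\alpha+b\le(1-b)^{1-r}+b\le(1-b)^{-r},
\]
and the same bound holds for the coefficient of $f'^2y'^r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}
\begin{proof}
For $S\subseteq V$, let $Z_t(S)=\E_x[\chi_S(x)\prod_{s\le t}(1+\eps Y_s\chi_{e_s}(x))]$. Then $Z_0(S)=\mathbf 1\{S=\emptyset\}$ and
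\[
Z_t(S)=Z_{t-1}(S)+\eps Y_tZ_{t-1}(S\triangle e_t).
\]
Fix $\kappa>0$. Set $f_0(\emptyset)=1$, set $f_0(S)=\kappa$ for $S\ne\emptyset$, and define
\[
f_t(S)=f_{t-1}(S)+\mu f_{t-1}(S\triangle e_t),
\qquad
\Gamma_t=\sum_{S\subseteq V}\frac{Z_t(S)^{2r}}{f_t(S)^{r-2}} .
\]
Keep these quantities constant after the strategy stops. Under $\PP_0$, the sign $Y_t$ is uniform given the past and $e_t$. Apply Lemma~\ref{lem:two} to each pair $\{S,S\triangle e_t\}$ and sum. This gives $\E_0\Gamma_t\le(1-b)^{-r}\E_0\Gamma_{t-1}$.

Since $\Gamma_0=1$ and $(1-b)^{-1}\le e^{2b}$, the final value of $\Gamma$ has mean at most $\exp(r2^{-r}\mu^2m)$. Keep only its term $S=\emptyset$ and let $\kappa\downarrow0$. The final value of $f(\emptyset)$ decreases to $W_\mu(G)$, which proves the inequality.

Under the additional hypotheses, $\E_0Z^2\le(\E_0Z^{2r})^{1/r}\le1.05\,e^{0.05}$. The total variation distance is at most $\frac12(\E_0Z^2-1)^{1/2}<1/5$.
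\end{proof}

\section{Proofs of the lower bounds}
Let $P$ be the number of unordered pairs of parallel edges in $G$. If at most $T/\rho$ slots are read, then
\begin{equation}\label{eq:first}
\E|G|\le T,\qquad \E P\le pT .
\end{equation}
Indeed, each slot read is open with probability $\rho$ given the past, and each edge found has fewer than $L$ parallel slots.

\subsection{Proof of Lemma~\ref{lem:cycles}}
\begin{proof}
All $O(\cdot)$ constants in this proof are absolute, and $c\le1$. The hypotheses give
\begin{equation}\label{eq:small}
\mu^2qT\le c,\qquad \mu^3T\le c,\qquad \mu^4qT^2=c^2 .
\end{equation}

\noindent\textbf{Step 1: Split the edges.}
Call a vertex \emph{active} once it meets an edge of $G$. A newly found edge is a \emph{closing edge} if both endpoints were already active. Otherwise it is a \emph{tree edge}. In that case, call one previously inactive endpoint the child and the other endpoint its parent. The tree edges form a forest in which each vertex has at most one parent.

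Let $d_w$ be the number of closing edges at $w$, and put $D=300qT+\log_2(2+2\cdot10^4T)$. By \eqref{eq:small},
\begin{equation}\label{eq:D}
\mu^4DT\le300c^2+c\mu\log_2(2+2\cdot10^4\mu^{-3})=O(c).
\end{equation}
Freeze the process just before adding an edge that would make $|G|>100T$ or some $d_w>D$. The first cause has probability at most $0.01$ by \eqref{eq:first}.

Before freezing, at most $200T$ vertices are active. Index them by order of activation. Closing edges at a given one of them come from at most $200TL$ reads, each successful with probability $\rho$ given the past. Their number $d$, including a possible freezing edge, thus satisfies $\E2^{d}\le e^{200qT}$. So the second cause has probability at most $200Te^{200qT}2^{-D}\le0.01$. From now on we work with the frozen process.

\medskip
\noindent\textbf{Step 2: Control the closing edges.}
Let $N(i,j)$ count the closing edges from sender $i$ to receiver $j$, and let $\Phi=\|N\|_4^4$. Adding an edge at $(i,j)$ increases $\Phi$ by
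\[
4(NN^\top N)(i,j)+2(NN^\top)(i,i)+2(N^\top N)(j,j)+2N(i,j)^2+4N(i,j)+1 .
\]
The entries of $N$ only increase, and each row or column receives at most $D$ edges. Summed over all additions, the terms after the first therefore contribute at most $6D\|N\|_F^2$, where $N$ now denotes the final matrix. By \eqref{eq:first}, $\E\|N\|_F^2\le\E(|G|+2P)\le3T$.

Let $X(i,j)$ be $\rho$ times the number of slots of $(i,j)$ that are read. Its entries are at most $q$ and sum to at most $T$, so $\|X\|_F^2\le qT$. Conditioning before each read shows that the first term contributes, in expectation, at most
\[
4\E\langle X,NN^\top N\rangle\le4\sqrt{qT}\;\E\|N\|_4^3\le4\sqrt{qT}\,(\E\Phi)^{3/4}.
\]
Hence $\E\Phi\le4\sqrt{qT}(\E\Phi)^{3/4}+18DT$, and so $\E\Phi\le\max\{8^4q^2T^2,36DT\}$. Apply Markov's inequality to $P$ and $\Phi$, and use \eqref{eq:first}--\eqref{eq:D}. With probability at least $0.96$, the process is never frozen and
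\begin{equation}\label{eq:good}
\mu^2P=O(c),\qquad\mu^4\Phi=O(c).
\end{equation}
The remaining steps are deterministic on this event.

\medskip
\noindent\textbf{Step 3: Sum over the forest paths.}
Let $J$ be $\mu$ times the symmetric adjacency matrix of the closing edges, with multiplicities. Then $\|J\|_4^4=2\mu^4\Phi$. Let $U(w,w')=1$ if $w'$ is the parent of $w$, and $0$ otherwise. Put
\[
R=\sum_{k\ge1}\mu^kU^k,\qquad H=(I+R)^\top J(I+R),\qquad E=H-J=JR+R^\top J+R^\top JR .
\]
All these matrices are nonnegative, and the row sums of $R$ are at most $2\mu$. Consequently
\[
\|JR\|_F^2\le\sum_w(2\mu^2d_w)^2\le8\mu^4D|G| .
\]
The entries of $R^\top JR$ sum to at most $8\mu^3|G|$, and those of $E$ sum to at most $12\mu^2|G|$. By \eqref{eq:small}--\eqref{eq:good},
\[
s:=\|J\|_4+\|E\|_F=O(c^{1/4}).
\]

Every cycle contains a closing edge. Between consecutive closing edges it follows a path in the forest, possibly of length zero. Such a path first moves towards ancestors and then towards descendants, because each vertex has at most one parent. Give a cycle of length $l$ the weight $\mu^l$, counting parallel pairs as cycles of length two. The cycles with exactly $k$ closing edges then have total weight at most
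\[
\tr\big[(J(I+R)(I+R)^\top)^k\big]=\tr H^k .
\]

\noindent\textbf{Step 4: Bound the total weight.}
The graph is bipartite, so the following cases cover all cycles.
\begin{itemize}
\item Cycles of length two have total weight $\mu^2P=O(c)$.
\item A cycle with one closing edge is determined by that edge. Those of length at least four have total weight at most $\mu^4|G|=O(c)$.
\item Cycles with two closing edges and at least one tree edge have total weight at most $\tr H^2-\tr J^2=2\tr(JE)+\|E\|_F^2$. Bound each multiplicity $a$ by $1+(a-1)_+$ and use Cauchy--Schwarz on the second part. This gives
\[
\tr(JE)\le12\mu^3|G|+2\mu\sqrt P\,\|E\|_F=O(c^{1/4}).
\]
\item Since $\tr J^3=0$, we have $\tr H^3=3\tr(J^2E)+3\tr(JE^2)+\tr E^3\le s^3$.
\item For $k\ge4$, we have $\tr H^k\le\|H\|_4^k\le s^k$.
\end{itemize}
For small $c$, the total weight of all cycles is thus $O(c^{1/4})$. Every edge set with even degrees is an edge-disjoint union of cycles. Therefore
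\[
W_\mu(G)\le\prod_{\text{cycles}}\big(1+\mu^{\text{length}}\big)\le\exp\big(O(c^{1/4})\big)\le1.05 .\qedhere
\]
\end{proof}

\subsection{Preliminary inequalities}
We use two forms of the hypercontractive inequality on the uniform cube \cite[Chapter 9]{OD}. Every real function $\varphi$ with Fourier coefficients $\hat\varphi(S)$ satisfies
\begin{equation}\label{eq:hc1}
\sum_S\gamma^{|S|}\hat\varphi(S)^2\le\big(\E|\varphi|^{1+\gamma}\big)^{2/(1+\gamma)}\qquad(0\le\gamma\le1).
\end{equation}
Every polynomial $X$ of degree at most three satisfies
\begin{equation}\label{eq:hc2}
\E|X|^k\le(k-1)^{3k/2}(\E X^2)^{k/2}\qquad(k\ge2).
\end{equation}
In addition, for independent uniform sign vectors $u,v$ and a matrix $N$ with $\lambda^2\|N\|_F^2<1$,
\begin{equation}\label{eq:gauss}
\E e^{\lambda u^\top Nv}\le\det(I-\lambda^2NN^\top)^{-1/2}\le(1-\lambda^2\|N\|_F^2)^{-1/2}.
\end{equation}
To see this, use $\cosh t\le e^{t^2/2}$ to replace first $u$ and then $v$ by standard Gaussian vectors, and integrate.

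\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
The model $\PP_0$ of Section~\ref{sec:mask} satisfies the assumptions with $(K_s,K_r)=(1,1)$. Under $\PP_1$, all four communities have at least $n/4$ nodes with probability at least $1-4e^{-n/8}\ge0.99$. On that event the assumptions hold with $(K_s,K_r)=(2,2)$. For a successful algorithm, the event $\mathcal E$ that it outputs $(1,1)$ therefore satisfies $\PP_0(\mathcal E)-\PP_1(\mathcal E)\ge0.49$.

We work in the masked experiment. We may \emph{halt} the algorithm after it learns that a slot is open and before it sees the sign. Suppose that halting has $\PP_0$-probability at most $1/5$, and that the laws of the halted transcript are within $1/5$ in total variation. Then
\[
\PP_1(\mathcal E)\ge\PP_1(\mathcal E,\text{ no halt})\ge\PP_0(\mathcal E,\text{ no halt})-\tfrac15\ge\PP_0(\mathcal E)-\tfrac25 ,
\]
so the algorithm is not successful. In each step below, the algorithm reads at most $T/\rho$ slots and $c$ is a small absolute constant.

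\medskip
\noindent\textbf{Step 1: $\rho\Qa\gtrsim\eps^{-2}$.}
Let $\Theta_t$ be the posterior mean of $uv^\top$ under $\PP_1$ after $t$ reads, and let $(i_t,j_t)$ be the pair of the $t$th slot. A sign with mean $y$ has Kullback--Leibler divergence at most $y^2$ from a uniform sign. By the chain rule, with or without halting,
\begin{equation}\label{eq:kl}
\mathrm{KL}(\PP_1\|\PP_0)\le\rho\eps^2\,\E_1\sum_t\Theta_{t-1}(i_t,j_t)^2 .
\end{equation}
The right side is at most $\eps^2T$. Pinsker's inequality excludes $T=c\eps^{-2}$.

\medskip
\noindent\textbf{Step 2: $\rho\Qa\gtrsim p^{-1/2}\eps^{-3}$.}
If $p\eps^2>c^2$, this follows from Step 1. Otherwise take $T=cp^{-1/2}\eps^{-3}$ and halt before $|G|$ exceeds $T'=100T$. Halting has probability at most $0.01$.

Let $\Theta$ be the final posterior mean. The pair $(i_t,j_t)$ is known at time $t-1$, so Jensen's inequality allows us to replace $\Theta_{t-1}$ by $\Theta$ in \eqref{eq:kl}. Each pair occurs at most $L$ times, which gives $\mathrm{KL}(\PP_1\|\PP_0)\le p\eps^2\E_1\|\Theta\|_F^2$.

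We bound this as in the standard proof of the level-two inequality \cite[Chapter 9]{OD}. The posterior density of $x=(u,v)$ is $\varphi=\Lambda/Z$, where $\Lambda(x)=\prod(1+\eps Y_t\chi_{e_t}(x))$ runs over the observed signs. The entries of $\Theta$ are Fourier coefficients of $\varphi$ of degree two. Put $\gamma=(3+\eps^2T')^{-1}$ and $a=2\gamma/(1+\gamma)\le1/2$. By \eqref{eq:hc1} and Jensen's inequality,
\[
\gamma^2\|\Theta\|_F^2\le\big(\E_1[\varphi(x)^\gamma\mid\text{transcript}]\big)^{2/(1+\gamma)}
\le\E_1[\varphi(x)^a\mid\text{transcript}].
\]
Each factor of $\Lambda(x)$ has conditional mean $1+\eps^2$ under $\PP_1$, so $\E_1\Lambda(x)\le e^{\eps^2T'}$. Also $\E_1Z^{-1}=1$. Since $2a\le1$,
\[
\E_1\varphi(x)^a\le\big(\E_1\Lambda(x)^{2a}\;\E_1Z^{-2a}\big)^{1/2}\le e^{a\eps^2T'}\le e^2 .
\]
Hence $\mathrm{KL}(\PP_1\|\PP_0)\le e^2p\eps^2(3+\eps^2T')^2\le(103\,e\,c)^2$, and Pinsker's inequality applies.

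\medskip
\noindent\textbf{Step 3: $\rho\Qa\gtrsim(1+p)^{-1}\eps^{-4}$.}
Take $r=5$ and $\mu=40\eps^2$. If $\mu>1$, Step 1 suffices. Otherwise take $T=c(1+p)^{-1}\eps^{-4}$. Let $N_G$ be the matrix of edge multiplicities of $G$, so that $\|N_G\|_F^2=|G|+2P$. Halt before $\mu^2\|N_G\|_F^2$ exceeds $0.05$. By \eqref{eq:first}, halting has probability $O(c)$.

The halted strategy sees at most $0.05\mu^{-2}$ signs. By \eqref{eq:gauss}, it always has $W_\mu(G)\le\E_{u,v} e^{\mu u^\top N_Gv}\le1.05$. Theorem~\ref{thm:comp} gives the required total variation bound.

\medskip
\noindent\textbf{Step 4: The intermediate regimes.}
Let $p\le1$. Take $r=\max\{5,\lceil2\log_2(1/\eps)\rceil\}$ and $\mu=8r\eps^2=O(\eps^2\log(1/\eps))$. We claim that
\[
\rho\Qa\gtrsim\min\{p^{-1/2}\mu^{-2},\ \mu^{-3}\}.
\]
If $\mu>1/2$, Step 1 suffices. Otherwise take $q=\max(p,\mu^2)$ and $T=cq^{-1/2}\mu^{-2}$, which is $c$ times this minimum. Halt before $|G|$ exceeds $100T$ or $W_\mu(G)$ exceeds $1.05$. Both quantities increase with $G$, so Lemma~\ref{lem:cycles} bounds the $\PP_0$-probability of halting by $0.1$. Moreover,
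\[
2^{-r}\mu^2\cdot100T\le100c\,\eps^2/\mu\le0.05 .
\]
Theorem~\ref{thm:comp} proves the claim.

\medskip
\noindent\textbf{Step 5: Combine the bounds.}
Steps 1 and 2 give the first two terms of $\Psi$. For $p\ge1$, Step 3 gives the third. For $p\le\eps^6$, the third term is at most $\eps^{-6}\le p^{-1/2}\eps^{-3}$. For $\eps^6<p<1$, Step 4 gives the third term up to a factor $O(\log^3(1/\eps))$.

Finally, fix the $Q$ slots of a non-adaptive algorithm, and let $N(i,j)\le L$ count those on the pair $(i,j)$. When $\rho^2\eps^4LQ<1$, the second moment calculation and \eqref{eq:gauss} give
\[
1+\chi^2(\PP_1\|\PP_0)=\E_{u,v}\prod_{i,j}(1+\rho\eps^2u_iv_j)^{N(i,j)}\le(1-\rho^2\eps^4LQ)^{-1/2}.
\]
Averaging over the choice of slots yields $\rho\Qn\gtrsim p^{-1}\eps^{-4}$. Step 1 supplies the other term of $\Psi_0$.
\end{proof}

\section{Proofs for the sampling algorithms}
In the upper bounds, constants may depend on $K$ and $c_0$. Nodes are drawn independently and uniformly. The conditions on $n$ ensure that no node is drawn twice, with probability at least $0.99$. At a cost of $0.01$ in the error probability, we may therefore treat each draw as a new node with independent labels.

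\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $M=(L\rho)^{-1}\sum_\ell B^{(\ell)}$, which has entries in $[0,1]$. Given the labels, the variables $S(i,j)$ are independent. The law of $S(i,j)$ depends only on $(g^s(i),g^r(j))$, and its mean is $p'M(g^s(i),g^r(j))$. Its variance is at most $p'$, since sampling layers without replacement makes its summands nonpositively correlated.

Choose $s_0$ so that every sender and receiver community contains at least two seeds, with probability at least $0.99$. Condition on such seeds. It suffices to show that each test has an arbitrarily small constant error probability and the stated expected cost. A union bound over the tests, and Markov's inequality for the total cost, then finish the proof.

Fix seeds $i,i'$ in sender communities $a,a'$, and let $h=M(a,\cdot)-M(a',\cdot)$. Let $\pi^s,\pi^r$ be the community proportions, all at least $\pi$. Norms of functions on communities are $L^2$ norms for these proportions. Define
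\[
h_2(k)=\sum_b\pi^r_bM(k,b)h(b),\qquad h_3(b)=\sum_k\pi^s_kM(k,b)h_2(k).
\]
If $a=a'$, then $h,h_2,h_3$ vanish. If $a\ne a'$, Assumption~\ref{a:sep} gives $\|h\|^2\ge\pi\eps^2$. Next, $h_2(a)-h_2(a')=\|h\|^2$, so $\|h_2\|^2\ge\pi\|h\|^4/2$. Finally, $\langle h,h_3\rangle=\|h_2\|^2$, so $\|h_3\|\ge\pi\|h\|^3/2$. Thus, for $a\ne a'$,
\begin{equation}\label{eq:sig}
\max_k|h_2(k)|\ge\frac{\pi\eps^2}2,\qquad\max_b|h_3(b)|\ge\frac{\pi^{5/2}\eps^3}2 .
\end{equation}
When $p\le1$, we also use the following bounds, valid given the labels:
\[
\E S(k,j)^2\le2p,\qquad\E\Delta_j^2\le3p,\qquad\PP(S(k,j)\ne0)\le p,\qquad\PP(\Delta_j\ne0)\le2p .
\]

\noindent\textbf{Part 1: Test 1.}
If $a=a'$, the $X_j$ are independent and symmetric. Conditioning on their absolute values and using Hoeffding's inequality bounds the error by $s_0^2e^{-z^2/2}$. Fix $z$ to make this small.

If $a\ne a'$, choose $i_1$ in community $a$ and $i_2$ in community $a'$. Then
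\[
\E X_j=p'^2\|h\|^2,\qquad
\E X_j^2\le\sum_b\pi^r_b\big(2p'+p'^2h(b)^2\big)^2\le8p'^2+\frac{2p'^4\|h\|^4}\pi .
\]
Since $p'\eps^2\le2$, we get $\E X_j^2/(\E X_j)^2=O((p'\eps^2)^{-2})$. By the inequalities of Chebyshev and Markov, with probability $1-O(1/C_2)$,
\[
\sum_jX_j\ge\frac m2\,\E X_1>z\Big(\sum_jX_j^2\Big)^{1/2}.
\]
The test reads $O(mL')=O(\rho^{-1}p'^{-1}\eps^{-4})$ slots. This is $O(\Psi_0/\rho)$ because $p'\ge\min(p,\eps^{-2})$.

\medskip
\noindent\textbf{Part 2: Test 2.}
Choose $C_1$ so that each sender community contains at least $\pi m'/2$ of the nodes $k$, except with small probability. Condition on their labels. The vectors $\xi_j$ are then independent and identically distributed, with mean $\nu=(p^2h_2(g^s(k)))_k$. Thus $\nu=0$ if $a=a'$, and $\|\nu\|_2^2\ge2\tau$ otherwise, by \eqref{eq:sig}.

The matrix $\Sigma=\E\xi_j\xi_j^\top$ has diagonal entries at most $6p^2$ and off-diagonal entries in $[0,3p^3]$. Hence $\|\Sigma\|\le6p^2+3m'p^3=O(p^2)$. The U-statistic has mean $\|\nu\|_2^2$ and variance at most
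\[
\frac{4\|\Sigma\|\,\|\nu\|_2^2}m+\frac{2m'\|\Sigma\|^2}{m(m-1)} .
\]
Our choice of $m$ gives $\sqrt{m'}\,\|\Sigma\|/m=O(\tau/C_2)$. Chebyshev's inequality bounds both errors by $O(1/C_2)$. The expected number of pairs read is at most $2m+2pmm'=O(m)$. This amounts to $O(\rho^{-1}p^{-1/2}\eps^{-4})$ slots.

\medskip
\noindent\textbf{Part 3: Test 3.}
Each term $\theta^{-1}I_{kj}\Delta_jS(k,j)S(k,j_0)$ has mean $p^3h_3(g^r(j_0))$ and second moment at most $12p^3/\theta$. Terms sharing neither index are independent. The covariance is at most $3p^5$ for terms sharing only $j$, and at most $2p^5$ for terms sharing only $k$. The variance of the average is therefore at most
\[
\frac{5p^5}m+\frac{12p^3}{\theta m^2}\le p^6\Big(\frac{17}{mp}+\frac{12}{m^2p^3}\Big)\le\frac{29\,p^6\eps^6}{C_2}.
\]
By \eqref{eq:sig}, Chebyshev's inequality and a union bound over $j_0$, both errors are $O(1/C_2)$. The expected number of pairs read is $O(m+\theta m^2p^2)=O(m)$. This amounts to $O(\rho^{-1}(\eps^{-6}+p^{-1/2}\eps^{-3}))$ slots.

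\medskip
In each range of $p$, the selected test costs $O(\Psi/\rho)$. All pairs involving a seed can be read in a first round, and the remaining pairs in a second. All sample sizes are $O(\Psi/\rho)$, so the computation takes polynomial time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cancel}}
\begin{proof}
\textbf{Part 1: Lower bound.}
Assumption~\ref{a:sep} implies Assumption~\ref{a:abs}, so Theorem~\ref{thm:lower} gives $\Qa'\gtrsim\eps^{-2}+L^{-1}\eps^{-4}$. It remains to prove $\Qa'\gtrsim\eps^{-3}$, and we may assume $\mu=40\eps^2\le1$.

Add independent uniform signs $w_1,\dots,w_L$, and let the edge probabilities under $\PP_1$ be $(1+\eps u_iv_jw_\ell)/2$. As before, with probability at least $0.99$ this model satisfies Assumptions~\ref{a:rho}, \ref{a:size} and~\ref{a:abs} with $(K_s,K_r)=(2,2)$. Distinct slots are now distinct parity queries of size three.

For any list $G$ of at most $Q$ slots, the polynomial $X=\sum_{e\in G}\chi_e$ satisfies $\E X=0$, $\E X^2\le Q$ and $|X|\le Q$. By \eqref{eq:hc2},
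\[
\E|X|^k\le\big(k^{3k/2}Q^{k/2}\big)^{2/3}\big(Q^k\big)^{1/3}=k^kQ^{2k/3}.
\]
Therefore
\[
W_\mu(G)\le\E e^{\mu X}\le1+\sum_{k\ge2}\big(e\mu Q^{2/3}\big)^k .
\]
For $Q\le c\eps^{-3}$ with $c$ small, this is at most $1.05$, and $\mu^2Q\le0.05$. By Theorem~\ref{thm:comp} with $r=5$, the transcripts are within $1/5$ in total variation. No such algorithm is successful.

\medskip
\noindent\textbf{Part 2: Upper bound.}
Choose a set $\mathcal L$ of $L_1=\min\{L,\lceil C_1/\eps\rceil\}$ layers without replacement. For each pair of communities, fix a witness $b$ in Assumption~\ref{a:abs}. The absolute differences lie in $[0,1]$, so their average over $\mathcal L$ has variance at most its mean divided by $L_1$, and variance zero if $L_1=L$. For large $C_1$, all these averages are at least $\eps/2$ with probability at least $0.99$.

Put $m=\lceil C_2/(L_1\eps^2)\rceil$, with $C_2\ge4C_1^2$ so that $m\ge L_1$. Draw $m_1=\lceil2Km/\pi\rceil$ senders and $m_1$ receivers, and read all slots between them in the layers of $\mathcal L$. This is non-adaptive and costs $m_1^2L_1=O(L_1^{-1}\eps^{-4})=O(\Psi_1)$. For large $C_2$, each community has at least $Km$ sampled members with probability at least $0.99$.

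Let $I,I'$ be disjoint sets of $m$ sampled senders, let $I''$ be a set of $m$ sampled receivers, and let $\sigma\in\{\pm1\}^{\mathcal L}$. Consider the contrast
\[
\sum_{\ell\in\mathcal L}\sigma_\ell\sum_{j\in I''}\Big(\sum_{i\in I}A^{(\ell)}(i,j)-\sum_{i\in I'}A^{(\ell)}(i,j)\Big).
\]
By Hoeffding's inequality, it deviates from its mean by at least $t=\eps m^2L_1/4$ with probability at most $2e^{-\eps^2m^2L_1/16}\le2e^{-C_2m/16}$. There are at most $6^{m_1}2^{L_1}\le e^{C_3m}$ contrasts, where $C_3$ depends only on $K$ and $c_0$. For large $C_2$, all deviations are less than $t$ with probability at least $0.99$.

Accept a partition of the sampled senders if every contrast with $I,I'$ inside one class is at most $t$. Let $\hat K_s$ be the least number of classes in an accepted partition. On the events above, the true partition is accepted, since its contrasts have mean zero.

Now take a partition with fewer than $K_s$ classes. Each community has at least $m$ members in some class, so two communities have $m$ members each in the same class. Take these as $I$ and $I'$. Take $I''$ in their witness community, and let $\sigma_\ell$ be the sign of their difference in layer $\ell$. This contrast has mean at least $2t$, so the partition is rejected. Hence $\hat K_s=K_s$, and the transposed argument gives $\hat K_r=K_r$.
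\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.
\bibitem{BHR} E. Ben-Sasson, P. Harsha, S. Raskhodnikova. Some 3CNF properties are hard to test. \emph{SIAM Journal on Computing} 35, 2005.
\bibitem{BT} A. Bogdanov, L. Trevisan. Lower bounds for testing bipartiteness in dense graphs. \emph{IEEE Conference on Computational Complexity}, 2004.
\bibitem{CQ} S. X. Chen, Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Annals of Statistics} 38, 2010.
\bibitem{CKKMP} A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, Y. Peres. Testing graph clusterability: algorithms and lower bounds. arXiv:1808.04807, 2018.
\bibitem{GR} M. Gonen, D. Ron. On the benefits of adaptivity in property testing of dense graphs. \emph{Algorithmica} 58, 2010.
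\bibitem{HMP} W. Huleihel, A. Mazumdar, S. Pal. Random subgraph detection using queries. arXiv:2110.00744, 2021.
\bibitem{JKLW} J. Jin, Z. T. Ke, S. Luo, M. Wang. Optimal estimation of the number of communities. arXiv:2009.09177, 2020.
\bibitem{Lei} J. Lei. A goodness-of-fit test for stochastic block models. \emph{Annals of Statistics} 44, 2016.
\bibitem{MWW} N. Menand, E. Waingarten, D. P. Woodruff. Dimension-free $\ell_2^2$-sampling algorithms for eigenvalue estimation. arXiv:2612.02178, 2026.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Qing} H. Qing. How many asymmetric communities are there in multi-layer directed networks? arXiv:2602.21569, 2026.
\bibitem{RS} M. Z. R\'acz, B. Schiffer. Finding a planted clique by adaptive probing. arXiv:1903.12050, 2019.
\bibitem{RQY} K. Rohe, T. Qin, B. Yu. Co-clustering directed graphs to discover asymmetries and directional communities. \emph{Proceedings of the National Academy of Sciences} 113, 2016.
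\bibitem{Su} W. Su, X. Guo, X. Chang, Y. Yang. Spectral co-clustering in multi-layer directed networks. \emph{Computational Statistics \& Data Analysis} 198, 2024.
\bibitem{SW} W. Swartworth, D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. arXiv:2411.03227, 2024.
\bibitem{YP} S.-Y. Yun, A. Prouti\`ere. Community detection via random and adaptive sampling. arXiv:1402.3072, 2014.
\end{thebibliography}
\end{document}
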